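# A Restarted Infeasible-Interior-Point Method with poly(n, log log ε⁻¹) Newton Steps for Second-Order Cone Programs with a Known Solution Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an infeasible-interior-point method with restarts for linear optimization over a product of $k$ second-order cones of total dimension $n$. We assume that an optimal primal–dual pair with zero gap exists and that a bound on its size is given. The method reduces the residuals and the gap by a factor $\varepsilon$ in a number of Newton steps polynomial in $n$ and $\ell=O(\log\log(4k/\varepsilon))$, uniformly in the data. This count omits the combinatorial work of choosing the starting points, which we cannot do in polynomial time. With all work counted, a deterministic variant takes $n^4(k\ell)^{O(\sqrt k)}$ unit-cost operations. As a consequence, exact feasibility with $\tau$-bit integer data is decidable in $(n+\log\tau)^{O(\sqrt k)}$ unit-cost operations. We also place this decision problem in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.

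**Keywords** Jordan algebra · Second-order cone programming · Infeasible-interior-point method · Starting point · Subexponential complexity

## 1 Introduction

The primal–dual interior-point methods (IPMs) that followed Karmarkar's work [1] were carried over to symmetric cones by Nesterov and Todd [2], Faybusovich [3], and Schmieta and Alizadeh [4]. Infeasible-interior-point methods (IIPMs) [5] may start anywhere in the interior of the cone. Rangarajan [6] analyzed an IIPM over symmetric cones of rank $r$. Liu, Yang and Liu [7] obtained the bound $O(r^{1.5}\log\varepsilon^{-1})$ in a wide neighborhood, and Gu et al. [8] obtained a bound essentially linear in $r$ with full steps. These methods start from a multiple of the identity that dominates an optimal solution, and their bounds are weaker than those of feasible methods. This paper shows that the freedom to choose the starting point can instead make infeasible methods need far fewer Newton steps than feasible ones.

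A dependence on $\log\log\varepsilon^{-1}$ is known locally, under strict complementarity [9] or under a regularity condition on reparametrized paths [10]. The onset of that regime depends on the instance. For linear programming (LP), there are global bounds in terms of a condition number [11, 12], and in terms of the least number of segments of a path in the wide neighborhood [13]. That number can be exponential. On the LPs of Allamigeon et al. [14] with $O(N)$ variables, every feasible method that follows the central path by segments in the wide neighborhood needs $2^{\Omega(N)}$ iterations, already when $\log\log\varepsilon^{-1}=O(N)$; see also [15].

Other approaches have related limits. For second-order cone programming (SOCP) with $k$ cones, real algebraic algorithms [16, 17] give very accurate or exact answers, at the price of a factor $2^{O(n)}$ or $n^{O(k)}$. LP has randomized subexponential algorithms [18, 19], but we know of no subexponential algorithm for exact SOCP. Ramana's duality theory [20] gives certificates of feasibility and infeasibility, but they consist of real numbers.

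We prove the following for SOCP, with $r=2k$ and $\ell=\lceil\log_2\log_2(9r^2/\varepsilon)\rceil$. Items 1 and 2 assume a known bound on an optimal pair with zero gap. Strict feasibility, strict complementarity and nondegeneracy are not needed.

1. A restarted IIPM finds an $\varepsilon$-solution in $O(nr^2\ell^2(r\log r+\ell))$ Newton steps (Theorem 6.1). On the LPs above, this is polynomial in $N$. The rule that chooses the restarts never reads the data, but our implementation of it takes time exponential in $r$.
2. A second deterministic rule gives a total cost of $n^4(r\ell)^{O(\sqrt r)}$ unit-cost operations (Theorem 6.2).
3. For integer data, exact feasibility is decidable in a subexponential number of unit-cost operations. Both answers have short *binary* certificates, checkable in polynomially many such operations (Corollary 6.1).

The proof has two parts. First, while no cone block of the primal or dual iterate becomes small or large, predictor–corrector steps make progress at a doubly logarithmic rate. Second, when a block does become small or large, we learn an inequality on the orders of magnitude of the solution. A suitable restart makes each such inequality exclude at least a fraction $1/(r+1)$ of the remaining possibilities.

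Several ingredients have precedents. The steps are of Mizuno–Todd–Ye type [21], with tight centering as in [9]. Their analysis builds on the ideas of long straight pieces and polarization in LP [11–13]. Large iterates were used as certificates in [5]. Small coordinates drive Chubanov's rescaling method [22] and its extension to SOCP [23]. Our restart points are tropical medians [24], and we use them as Chen, Li and Yannakakis [25] use balanced points for contraction maps. Trading queries for time through blocks of square-root size is an idea used for contraction maps by Feodorov and Haslebacher [26].

Sections 2 and 3 fix the notation and the problem. Section 4 introduces the starting points, and Sect. 5 analyzes one run. The algorithms and their complexity are in Sect. 6, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebra and Second-Order Cones

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_k$, where $\mathcal J_i=\mathbb R\times\mathbb R^{n_i-1}$, $n_i\ge2$, has the product
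$$(\xi,\bar\xi)\circ(\zeta,\bar\zeta)=(\xi\zeta+\bar\xi^T\bar\zeta,\ \xi\bar\zeta+\zeta\bar\xi).$$
A block $x_i=(\xi,\bar\xi)$ has eigenvalues $\xi\pm\|\bar\xi\|_2$, with sum $\operatorname{tr}x_i$ and product $\det x_i$. The algebra has dimension $n=\sum n_i$, rank $r=2k$ and identity $e$. Its cone of squares $\mathcal K$ is a product of second-order cones and defines the orders $\succeq$ and $\succ$. A nonnegative scalar variable becomes a block with $n_i=2$ when paired with an unused variable, so LP is included.

We write $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and $\|x\|=\langle x,x\rangle^{1/2}$. Operators carry the induced norm. Put $L_xs=x\circ s$ and $Q_x=2L_x^2-L_{x^2}$. The following facts are standard [27].

**Proposition 2.1** *Let $w\succ0$ and $x\in\mathcal J$.*

(i) *$Q_w$ is self-adjoint and maps $\mathcal K$ onto itself. Moreover, $Q_w^{-1}=Q_{w^{-1}}$, $Q_{w^{1/2}}^2=Q_w$, $Q_{Q_wx}=Q_wQ_xQ_w$, $Q_wL_{w^{-1}}=L_w$, and $\det(Q_wx)_i=(\det w_i)^2\det x_i$.*

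(ii) *$\|L_x\|$ is the largest absolute eigenvalue of $x$, and $\|Q_w\|=\|L_w\|^2$.*

(iii) *If $x\succeq0$, then $x\preceq\langle w^{-1},x\rangle w$. If $-w\preceq x\preceq w$, then $\|x\|\le\operatorname{tr}w$. Inversion reverses the order on $\operatorname{int}\mathcal K$.*

(iv) *$x_i^2=(\operatorname{tr}x_i)x_i-(\det x_i)e_i$.*

(v) *Let every block of $f$ be a primitive idempotent, and let $f'=e-f$. Then $x_i=\xi f_i+\tilde x_i+\xi'f_i'$, where $L_f$ acts on the three terms by $1,\frac12,0$. Moreover, $\det x_i=\xi\xi'-\frac12\|\tilde x_i\|^2$, and $Q_{(f+\mu f')^{1/2}}=\exp((\ln\mu)L_{f'})$ for $\mu>0$.*

## 3 Problem Background

Consider the pair
$$\text{(P)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{b^Ty: A^*y+s=c,\ s\in\mathcal K\}.$$

**Assumption 3.1** The operator $A$ is surjective. A number $\rho>0$ is given such that some feasible $x^{\rm o}$ and $(y^{\rm o},s^{\rm o})$ satisfy $\langle x^{\rm o},s^{\rm o}\rangle=0$ and $x^{\rm o},s^{\rm o}\preceq\rho e$.

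Let $0<\varepsilon<1$, $b_\varepsilon=(1-\varepsilon)b+\varepsilon\rho Ae$ and $c_\varepsilon=(1-\varepsilon)c+\varepsilon\rho e$. An *$\varepsilon$-solution* is a triple with
$$x,s\succ0,\qquad Ax=b_\varepsilon,\qquad A^*y+s=c_\varepsilon,\qquad\langle x,s\rangle\le\varepsilon r\rho^2.\tag{1}$$
Its residuals and gap are at most $\varepsilon$ times those of $(\rho e,0,\rho e)$, which is the termination criterion of [7].

An *operation* is an exact $+,-,\times,/$ or comparison of real numbers, or a bit operation.

Let $\mathcal L=\ker A$. If $x-x'\in\mathcal L$ and $s-s'\in\mathcal L^\perp$, then
$$\langle x,s'\rangle+\langle x',s\rangle=\langle x,s\rangle+\langle x',s'\rangle.\tag{2}$$

The points $x^\varepsilon=(1-\varepsilon)x^{\rm o}+\varepsilon\rho e$ and $s^\varepsilon=(1-\varepsilon)s^{\rm o}+\varepsilon\rho e$ are strictly feasible for the data $(b_\varepsilon,c_\varepsilon)$, and $\langle x^\varepsilon,s^\varepsilon\rangle\le2\varepsilon r\rho^2$. Hence these data have a central path [3]. Let $(x^*,s^*)$ be its point with $s^*=\varepsilon\rho^2(x^*)^{-1}$. By (2),
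$$\varepsilon\rho(\operatorname{tr}x^*+\operatorname{tr}s^*)\le\langle x^*,s^\varepsilon\rangle+\langle x^\varepsilon,s^*\rangle\le3\varepsilon r\rho^2.$$

From now on we divide all primal and dual vectors by $3r\rho$, and set
$$\mu_*=\varepsilon/(9r^2),\qquad\ell=\lceil\log_2\log_2\mu_*^{-1}\rceil,\qquad R=2^\ell.$$
Then
$$s^*=\mu_*(x^*)^{-1},\qquad 2^{-R}e\preceq\mu_*e\preceq x^*,s^*\preceq e.\tag{3}$$
The affine spaces $x^*+\mathcal L$ and $s^*+\mathcal L^\perp$ are known, although $x^*$ and $s^*$ are not. It suffices to find interior points of these spaces with gap at most $r\mu_*$.

## 4 New Starting Points

Fix the idempotents $e_{i1},e_{i2}=\frac12(1,\pm1,0,\dots,0)$ in each block. Call $z=(z_0,\dots,z_r)\in\{-R,\dots,0\}^{r+1}$ *admissible* if $z_0=0$. It defines the starting point
$$x_i^0=2^{z_i}e_{i1}+2^{-z_{k+i}}e_{i2},\qquad s^0=(x^0)^{-1}.\tag{4}$$

Define an unknown vector $v$ by
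$$v_0=0,\qquad v_i=\lceil\log_2\langle e_{i1},x_i^*\rangle\rceil,\qquad v_{k+i}=\lceil\log_2\langle e_{i2},s_i^*\rangle\rceil\qquad(1\le i\le k).$$
By (3), $v$ is admissible. For a real vector $u$, let $\operatorname{top}(u)$ be the set of indices at which $u$ attains its maximum.

In the rest of this section and in Sect. 5, $z$ is fixed. We apply $Q_{(x^0)^{-1/2}}$ to primal vectors and to $\mathcal L$, apply its inverse to dual vectors, and keep the same symbols. The starting point becomes $(e,e)$, and $s^*=\mu_*(x^*)^{-1}$ still holds.

**Lemma 4.1** *Let $M=2^{1+\max_j(v_j-z_j)}$. Then $M\ge2$ and, after scaling, $x^*,s^*\preceq Me$. Moreover, for $1\le i\le k$:*

- *if $0\in\operatorname{top}(v-z)$, then $M=2$;*
- *if $i\in\operatorname{top}(v-z)$, then $\operatorname{tr}x_i^*>M/4$;*
- *if $k+i\in\operatorname{top}(v-z)$, then $\operatorname{tr}s_i^*>M/4$.*

*Proof* In terms of the unscaled point, the scaled trace of $x_i^*$ is
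$$2^{-z_i}\langle e_{i1},x_i^*\rangle+2^{z_{k+i}}\langle e_{i2},x_i^*\rangle.$$
By (3), it lies in $(2^{v_i-z_i-1},\,2^{v_i-z_i}+1]$. The same holds for $s_i^*$ with the index $k+i$. All claims follow, because $v_0-z_0=0$. □

For $\mu\in\mathbb R$, define $\nu$ by $\mu=\nu+(1-\nu)\mu_*$, and put
$$\bar x=\nu e+(1-\nu)x^*,\quad\bar s=\nu e+(1-\nu)s^*,\quad\mathcal P_\mu=\bar x+\mathcal L,\quad\mathcal D_\mu=\bar s+\mathcal L^\perp.\tag{5}$$
These spaces are known and depend affinely on $\mu$. They contain the starting point when $\mu=1$, and they are the target spaces when $\mu=\mu_*$.

## 5 Step Size Selection and Analysis of One Run

An iterate is a pair $(w,\mu)$ with $w\succ0$ and $\mu>0$. Let $g=Q_{w^{1/2}}$ and $\mathcal L_w=g^{-1}\mathcal L$, so that $\mathcal L_w^\perp=g\mathcal L^\perp$. There are unique $d,h\in\mathcal J$ such that
$$x:=g(e+d)\in\mathcal P_\mu,\qquad s:=\mu g^{-1}(e-d)\in\mathcal D_\mu,\tag{6}$$
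$$gh\in\mathcal P_0,\qquad\mu g^{-1}(e-h)\in\mathcal D_0.\tag{7}$$
These are the centering and affine-scaling Newton systems at $(w,\mu w^{-1})$. Solving either counts as one *Newton step*. Put
$$\delta(w,\mu)=\|d\|,\qquad\gamma=\|h-h^2\|,\qquad w(\sigma)=g\big(\sigma(e+d)+(1-\sigma)h\big).$$
If $\|d\|\le1/5$, then
$$\tfrac45w\preceq x\preceq\tfrac65w,\qquad\tfrac45\mu w^{-1}\preceq s\preceq\tfrac65\mu w^{-1},\qquad\langle x,s\rangle\le r\mu.\tag{8}$$

### 5.1 Technical Lemmas

**Lemma 5.1** *Let $\delta=\delta(w,\mu)$.*

(i) *If $\delta<1$, then $w(1)\succ0$ and $\delta(w(1),\mu)\le\delta^2$.*

(ii) *If $\delta\le1/5$, $0<\sigma<1$ and*
$$(1-\sigma)^2\gamma\le\sigma/4,\tag{9}$$
*then $w(\sigma)\succ0$ and $\delta(w(\sigma),\sigma\mu)\le1/2$.*

*Proof* Let $u=\sigma d+(1-\sigma)h$, $a=\sigma e+u$ and $a'=e-u$. Then $w^+:=w(\sigma)=ga\in\mathcal P_{\sigma\mu}$ and $s^+:=\mu g^{-1}a'\in\mathcal D_{\sigma\mu}$. Expansion gives
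$$\sigma^{-1}a\circ a'-e=\sigma^{-1}(1-\sigma)^2(h-h^2)+(1-\sigma)\,d\circ(e-2h)-\sigma d^2.$$
Let $\chi$ be the norm of this element. For $\sigma=1$ we have $\chi\le\delta^2$. Under (9), the identity $(e-2h)^2=e-4(h-h^2)$ gives
$$(1-\sigma)^2\|L_{e-2h}\|^2\le(1-\sigma)^2+\sigma\le1,$$
and so $\chi\le\frac14+\frac15+\frac1{25}<\frac12$.

In both cases $\chi<1$. The elements $a,a'$ share a Jordan frame, and corresponding eigenvalues have a positive product and the sum $1+\sigma$. Thus $a\succ0$ and $w^+\succ0$.

Let $g^+=Q_{(w^+)^{1/2}}$. Since $w^+\in\mathcal P_{\sigma\mu}$, the new direction $d^+$ lies in $\mathcal L_{w^+}$. Therefore $e-d^+$ is the point of $(\sigma\mu)^{-1}g^+\mathcal D_{\sigma\mu}$ nearest to $e$, and
$$\|d^+\|\le\|(\sigma\mu)^{-1}g^+s^+-e\|.$$
The right-hand side equals $\chi$, because $\operatorname{tr}(g^+s^+)=\mu\operatorname{tr}(a\circ a')$ and $\|g^+s^+\|^2=\mu^2\langle a',Q_aa'\rangle=\mu^2\|a\circ a'\|^2$. □

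We take $\sigma=\mu_*/\mu$ if this value satisfies (9). Otherwise we take $\sigma=1/(1+2^j)$, with $j$ the largest integer for which (9) holds. Increasing $j$ by one multiplies $(1-\sigma)^2/\sigma$ by less than $4$. So in the second case,
$$\sigma\mu>\mu_*\qquad\text{and}\qquad(1-\sigma)^2\gamma>\sigma/16.\tag{10}$$

The next lemma will show that most steps are long.

**Lemma 5.2** *Let $\Lambda$ be self-adjoint with eigenvalues in $\{0,\frac12,1\}$, and let $\Pi_t$ be the orthogonal projector onto $\exp(t\Lambda)\mathcal L$. There is a set $E_0$ of at most $2n$ real numbers such that*
$$\|(I-\Pi_t)\Lambda\Pi_t\|\le2\exp(-\Delta/2)\qquad\text{whenever }\operatorname{dist}(t,E_0)\ge\Delta\ge1.$$

*Proof* We may assume $\mathcal L\neq0$. Let $V$ be a basis matrix of $\mathcal L$ in an orthonormal eigenbasis of $\Lambda$. By the Cauchy–Binet formula,
$$\varphi(t):=\ln\det\big(V^T\exp(2t\Lambda)V\big)=\ln\sum_{j=0}^{2n}a_j\exp(jt),\qquad a_j\ge0.$$
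Differentiating the first expression twice gives $\varphi''(t)=4\|(I-\Pi_t)\Lambda\Pi_t\|_F^2$. By the second expression, $\varphi''(t)$ is the variance of $j$ under weights proportional to $a_j\exp(jt)$.

Let $E_0$ be the set of breakpoints of $\max_j(\ln a_j+jt)$. One index $j_0$ attains this maximum throughout $[t-\Delta,t+\Delta]$. Hence at $t$ the index $j$ has probability at most $\exp(-|j-j_0|\Delta)$. Thus
$$\varphi''(t)\le2\sum_{l\ge1}l^2\exp(-l\Delta)\le11\exp(-\Delta).\qquad\square$$

### 5.2 The Index Returned by a Run

**Procedure Run($z$)** Scale as in Sect. 4, and set $w=e$, $\mu=1$.

Step 1. While $\delta(w,\mu)>\mu/5$, replace $w$ by $w(1)$. Then form $(x,s)$ by (6). If $\mu=\mu_*$, return *success* and $(x,s)$.

Step 2. Compute $h$. If $\operatorname{tr}x+\operatorname{tr}s>10r$ or $\|h\|>26r$, return the index $0$.

Step 3. If some $\operatorname{tr}x_i<1/(32r)$, return $i$. If some $\operatorname{tr}s_i<1/(32r)$, return $k+i$.

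Step 4. Choose $\sigma$ as above, replace $(w,\mu)$ by $(w(\sigma),\sigma\mu)$, and go to Step 1.

By Lemma 5.1, the procedure is well defined and Step 1 takes $O(\ell)$ Newton steps. By (8), success yields an $\varepsilon$-solution.

**Lemma 5.3** *If Run($z$) returns an index $j$, then $j\notin\operatorname{top}(v-z)$.*

*Proof* By Lemma 4.1,
$$\langle\bar x,\bar s\rangle\le r\big(\nu^2+2M\nu(1-\nu)+(1-\nu)^2\mu_*\big)\le2Mr\mu.$$
Together with (2), (8) and $M\ge2$, this gives
$$\langle x,\bar s\rangle+\langle\bar x,s\rangle\le\tfrac52Mr\mu.\tag{11}$$

*Case 1: $j=0$.* Suppose that $0\in\operatorname{top}(v-z)$, so that $M=2$. Then $\frac12\mu_*e\preceq x^*,s^*\preceq2e$. Hence $\bar x,\bar s\succeq\frac12\mu e$, and (11) gives $\operatorname{tr}x+\operatorname{tr}s\le10r$.

Next let $x^\infty=(x^*-\mu_*e)/(1-\mu_*)\in\mathcal P_0$, and define $s^\infty\in\mathcal D_0$ likewise. We have $\pm x^\infty\preceq2x^*\preceq4\bar x$ and $\pm s^\infty\preceq4\bar s$. Put $p=g^{-1}x^\infty$ and $q=\mu^{-1}gs^\infty$. Proposition 2.1(iii), (8) and (11) give
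$$\|p\|+\|q\|\le4\langle w^{-1},\bar x\rangle+4\mu^{-1}\langle w,\bar s\rangle\le25r.$$
By (7), $h-p\in\mathcal L_w$ and $e-h-q\in\mathcal L_w^\perp$. Therefore $\|h\|\le\|p\|+\|e-q\|\le26r$. So Step 2 does not return $0$, a contradiction.

*Case 2: $j=i\in\{1,\dots,k\}$.* Since $\operatorname{tr}x_i<1/(32r)$, (8) gives $s_i\succeq20r\mu e_i$. Step 2 was passed, so $40r\mu\le10r$ and $\nu\le\mu\le1/4$. Now (11) yields
$$20r\mu\cdot\tfrac34\operatorname{tr}x_i^*\le\tfrac52Mr\mu,$$
that is, $\operatorname{tr}x_i^*\le M/6$. By Lemma 4.1, $i\notin\operatorname{top}(v-z)$. The case $j=k+i$ is symmetric. □

### 5.3 The Length of a Run

We write $a\lesssim a'$ if $a\le r^Ca'$ for an absolute constant $C$, using the cone order for elements of $\mathcal J$. We write $a\asymp a'$ if both $a\lesssim a'$ and $a'\lesssim a$. The *time* of an iterate is $t=\ln(1/\mu)$.

**Lemma 5.4** *Let $(w^N,\mu_N)$ be an iterate that passes Steps 2 and 3. There is a set $E$ of at most $2n+2$ times, including $0$ and $t_N$, with the following property. Every earlier iterate at Step 4 whose time has distance $\Delta\ge1$ from $E$ satisfies $\gamma\lesssim\exp(-\Delta/2)$.*

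*Proof* Let $f_i$ be a primitive idempotent belonging to the larger eigenvalue of $w_i^N$, and let $f'=e-f$. By the tests and (8), the larger eigenvalues of $w_i^N$ and of $\mu_N(w_i^N)^{-1}$ are both $\asymp1$. A block has only two eigenvalues, so
$$x^N\asymp f+\mu_Nf',\qquad s^N\asymp\mu_Nf+f'.\tag{12}$$
Apply Lemma 5.2 with $\Lambda=L_{f'}$, and let $E=E_0\cup\{0,t_N\}$. Fix an iterate $(w,\mu)$ as in the statement, and put $\eta=\exp(-\Delta/2)$. Each of $\mu$, $\mu_N/\mu$ and $\|d\|$ is at most $\eta^2$, and $1-\mu_N\ge1/2$.

*(a) Locating the iterate.* Define $\theta\in[0,1]$ by $\mu=\theta+(1-\theta)\mu_N$, and put $u=f+\mu f'$. By (12),
$$\hat x:=\theta e+(1-\theta)x^N\asymp u,\qquad\hat s:=\theta e+(1-\theta)s^N\asymp\mu u^{-1}.$$
These points lie in $\mathcal P_\mu$ and $\mathcal D_\mu$, so (2) gives $\langle x,\hat s\rangle+\langle\hat x,s\rangle\lesssim\mu$. By Proposition 2.1(iii) and (8), $w\lesssim u$ and $w^{-1}\lesssim u^{-1}$. Thus $w\asymp u$.

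Let $G=Q_{u^{1/2}}=\exp(-t\Lambda)$ and $T=g^{-1}G$. Since $TT^*=Q_{g^{-1}u}$ and $g^{-1}u\asymp e$, we have $\|T^{\pm1}\|\lesssim1$. Define
$$H=g^{-1}L_fg=TL_fT^{-1}.$$
Then $\|H\|\lesssim1$. Let $\Pi$ be the orthogonal projector onto $\mathcal L_w=T\exp(t\Lambda)\mathcal L$. As $L_f=I-\Lambda$, Lemma 5.2 gives
$$\|(I-\Pi)H\Pi\|=\|\Pi H^*(I-\Pi)\|\lesssim\eta.\tag{13}$$

*(b) Approximating the predictor.* Put
$$p=g^{-1}\frac{x^N-\mu_Ne}{1-\mu_N},\qquad q=\mu^{-1}g\,\frac{s^N-\mu_Ne}{1-\mu_N},\qquad p'=\mu g^{-1}e,\qquad q'=ge.$$
The two fractions lie in $\mathcal P_0$ and $\mathcal D_0$. Hence (6) and (7) give
$$e+d-p'-(1-\mu)p\in\mathcal L_w,\qquad e-d-q'-(1-\mu)q\in\mathcal L_w^\perp,\tag{14}$$
$$h-p\in\mathcal L_w,\qquad e-h-q\in\mathcal L_w^\perp.\tag{15}$$

By (12), $G^{-1}x^N\asymp f+(\mu_N/\mu)f'$. The blocks of this element have nonnegative determinants, so by Proposition 2.1(v) their middle components have norm $\lesssim\eta$. The same holds for $\mu^{-1}Gs^N\asymp(\mu_N/\mu)f+f'$. Furthermore, $\mu_NG^{-1}e$ and $\mu_N\mu^{-1}Ge$ lie between $0$ and $\eta^2e$. Finally, $T^{-1}p'=\mu f+f'$ and $T^*q'=f+\mu f'$. It follows that $p,q,p',q'$ have norm $\lesssim1$, and that
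$$\|p-Hp\|,\quad\|H^*q\|,\quad\|Hp'\|,\quad\|q'-H^*q'\|\ \lesssim\ \eta.\tag{16}$$

The identity $Q_wL_{w^{-1}}=L_w$ shows that
$$\hat h:=He=g^{-1}(f\circ w)=g(f\circ w^{-1})=H^*e.$$
Apply $H$ to the first element in (14), and $I-H^*$ to the second. By (13) and (16),
$$\|(I-\Pi)(\hat h-p)\|\lesssim\eta,\qquad\|\Pi(e-\hat h-q)\|\lesssim\eta.$$
Comparison with (15) gives $\|h-\hat h\|\lesssim\eta$.

*(c) The predictor is nearly idempotent.* The two elements in (15) are orthogonal, so
$$\langle h,e-h\rangle=\langle h,q\rangle+\langle e-h,p\rangle-\langle p,q\rangle.$$
By (16), each of
$$\langle\hat h,q\rangle=\langle e,H^*q\rangle,\qquad\langle e-\hat h,p\rangle=\langle e,p-Hp\rangle,\qquad\langle p,q\rangle=\langle p-Hp,q\rangle+\langle p,H^*q\rangle$$
has absolute value $\lesssim\eta$. With part (b), this gives $|\operatorname{tr}(\hat h-\hat h^2)|\lesssim\eta$.

In each block, $\operatorname{tr}\hat h_i=\langle w_i^{-1},f_i\circ w_i\rangle=1$. The element $f_i\circ w_i$ has no component along $f_i'$, so $\det\hat h_i=\det(f_i\circ w_i)/\det w_i\le0$. By Proposition 2.1(iv),
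$$\hat h_i-\hat h_i^2=(\det\hat h_i)e_i\preceq0.$$
Thus the blocks cannot cancel in the trace, and $\|\hat h-\hat h^2\|\lesssim\eta$. Since $\|\hat h\|\lesssim1$ and $\|h-\hat h\|\lesssim\eta$, we obtain $\gamma\lesssim\eta$. □

**Lemma 5.5** *For every admissible $z$, Run($z$) stops after $O(n\ell(r\log r+\ell))$ Newton steps. Moreover, Run($v$) succeeds.*

*Proof* Consider any iterate that passes Steps 2 and 3, and take its set $E$. All earlier predictor steps satisfy (10).

Step 2 ensures $\gamma=O(r^2)$, so each of these steps advances the time by $\Omega(1/r)$. Also $\sigma<16\gamma$. By Lemma 5.4, there is therefore an absolute constant $C$ such that a step from distance $\Delta\ge C\log r$ from $E$ advances the time by at least $\Delta/4$.

Consider an interval between consecutive points of $E\cap[0,t_N]$. Its length is at most $R$. At most $O(r\log r)$ steps start within $C\log r$ of its ends. Every other step either multiplies the distance to the left end by at least $5/4$, or reduces the distance to the right end by at least a quarter. There are $O(\log R)=O(\ell)$ such steps.

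There are at most $2n+1$ intervals, and each predictor is followed by $O(\ell)$ correctors. This proves the bound. Finally, $\operatorname{top}(v-v)$ contains every index, so Run($v$) succeeds by Lemma 5.3. □

*Remark 5.1* No square roots need to be computed. System (6) says that $x\in\mathcal P_\mu$, $s\in\mathcal D_\mu$ and $x+\mu^{-1}Q_ws=2w$. System (7) has the same form, with the spaces $\mathcal P_0,\mathcal D_0$ and right-hand side $w$. Both are invariant under scaling, so the procedure can start from $w=x^0$ in the unscaled variables. The traces in the tests are then $\langle s_i^0,x_i\rangle$ and $\langle x_i^0,s_i\rangle$.

The numbers $\|d\|^2$, $\|h\|^2$ and $\gamma^2$ are polynomials in block traces and determinants, such as $\operatorname{tr}h_i=\langle w_i^{-1},(gh)_i\rangle$ and $\det h_i=\det(gh)_i/\det w_i$. The exponent in the step rule lies between $-O(\log r)$ and $R$ and is found by bisection. Powers of two are formed by repeated squaring. Hence a run takes $n^4(r\ell)^{O(1)}$ operations.

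## 6 Algorithm and Its Convergence

For an arbitrary $z\in\mathbb Z^{r+1}$, define Query($z$) as follows. Subtract $z_0$ from all coordinates. If some $z_j>0$, return $j$. Otherwise, if some $z_j<-R$, return $0$. In the remaining case, call Run($z$). Since $v$ is admissible, Lemma 5.3 shows that
$$\text{Query}(z)\text{ either succeeds or returns some }j\notin\operatorname{top}(v-z).\tag{17}$$

For a nonempty set $S\subseteq\{-R,\dots,0\}^\kappa$, define
$$\Phi_S(z)=\kappa\sum_{u\in S}\max_j(u_j-z_j)+|S|\sum_jz_j.$$
A *median* of $S$ is a minimizer of $\Phi_S$ over $\{-R,\dots,0\}^\kappa$.

**Lemma 6.1** *If $z$ is a median of $S$, then each index $j$ belongs to $\operatorname{top}(u-z)$ for at least $|S|/\kappa$ elements $u\in S$.*

*Proof* On $\mathbb Z^\kappa$, the function $\Phi_S$ is integer valued and at least $\sum_{u\in S}\sum_ju_j$. So it has a minimizer $z$ there. Decreasing $z_j$ by one changes $\Phi_S$ by
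$$\kappa\,|\{u\in S: j\in\operatorname{top}(u-z)\}|-|S|.$$
This change is nonnegative, so every minimizer over $\mathbb Z^\kappa$ has the stated property.

In particular, for each $j$ some $u\in S$ satisfies $z_j-z_l\le u_j-u_l\le R$ for all $l$. Adding a constant to all coordinates leaves $\Phi_S$ unchanged. Hence the box contains a minimizer over $\mathbb Z^\kappa$, and every median is one. □

**Algorithm 1** Set $S=\{-R,\dots,0\}^{r+1}$.

Step 1. Compute a median $z$ of $S$.

Step 2. Call Query($z$). If it succeeds, stop.

Step 3. If it returns $j$, delete from $S$ every $u$ with $j\in\operatorname{top}(u-z)$, and go to Step 1.

The set $S$ is stored implicitly, as the list of queries and answers.

### 6.1 Complexity in Newton Steps

**Theorem 6.1** *Let $\mathcal K$ be a product of second-order cones, and let Assumption 3.1 hold. Algorithm 1 finds an $\varepsilon$-solution after $O(r^2\ell)$ runs and*
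$$O\big(nr^2\ell^2(r\log r+\ell)\big)$$
*Newton steps. Apart from Step 1, which depends only on $r$, $\ell$ and the returned indices, it uses $n^4(r\ell)^{O(1)}$ operations. If $\mathrm P=\mathrm{NP}$, a variant uses $(n\ell)^{O(1)}$ operations in total.*

*Proof* By (17), $v$ is never deleted. By Lemma 6.1, each unsuccessful query multiplies $|S|$ by at most $1-1/(r+1)$. So there are at most $(r+1)^2\ln(R+1)$ unsuccessful queries. Lemma 5.5 and Remark 5.1 give the stated counts.

Suppose that $\mathrm P=\mathrm{NP}$. By Stockmeyer's theorem [28], the size of a set of binary strings with a polynomial-time membership test can then be approximated within a factor $1.1$ in polynomial time. Search for a point $z$ of the box at which each of the $r+1$ counts in Lemma 6.1 has an estimate at least $1/(1.21(r+1))$ times the estimate of $|S|$. A median qualifies, and this is an NP search problem. At any qualifying point, every answer deletes at least a fraction $1/(2(r+1))$ of $S$. The same argument applies. □

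In particular, for given block sizes and $\varepsilon$, the problem is solved by an algebraic computation tree of depth polynomial in $n$ and $\ell$, because the choices in Step 1 can be built into the tree. This statement needs no hypothesis on P and NP.

### 6.2 Total Complexity

We now use medians only in dimension about $\sqrt r$.

**Lemma 6.2** *Let $S\ne\emptyset$ arise from $\{-R,\dots,0\}^\kappa$ by $O(\kappa^2\ell)$ deletions of the kind in Step 3. A median of $S$ can be computed in $(\kappa\ell)^{O(\kappa)}$ operations. Whether a further deletion empties $S$ can be decided within the same bound.*

*Proof* We first evaluate $|S|$ and $\Phi_S(z)$ at an integer point $z$ of the box. Membership of $u$ in $S$, and the set $\operatorname{top}(u-z)$, are determined by $O(\kappa^4\ell)$ comparisons $u_i-u_j\le a$ with integers $a$. The hyperplanes $u_i-u_j=a+\frac12$ cut the box into $(\kappa\ell)^{O(\kappa)}$ regions. We enumerate those containing integer points by inserting one hyperplane at a time, testing each system of difference constraints by shortest paths. It remains to sum an affine function over the integer points of a region.

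To sum a polynomial over such a system, eliminate one variable. Split into at most $\kappa^2$ cases according to its largest lower bound and its smallest upper bound, breaking ties by index, and require that the former not exceed the latter. Each case is again a system of difference constraints and bounds. The formulas for sums of powers give a polynomial of degree one higher in the remaining variables. The whole recursion takes $\kappa^{O(\kappa)}\ell^{O(1)}$ operations.

We next minimize. The function $\Phi_S$ is convex on $\mathbb R^\kappa$. For $\theta$ uniform on $[0,1)$, we have
$$\Phi_S(z)=\mathbb E\,\Phi_S(\lfloor z+\theta\mathbf 1\rfloor),$$
because $\max_j(u_j-\lfloor z_j+\theta\rfloor)=\lceil\max_j(u_j-z_j)-\theta\rceil$. This rounding preserves the box and fixes integer coordinates. So, when some coordinates are fixed at integers, the real and integer minima over the others agree. Each partial minimum is therefore a convex sequence in each fixed coordinate. Nested bisection finds a median with $O(\ell)^\kappa$ evaluations. □

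For $I\subseteq\{0,\dots,r\}$, an *oracle for $I$* takes $z\in\mathbb Z^I$ and either produces an $\varepsilon$-solution or returns some $j\in I\setminus\operatorname{top}(v_I-z)$. By (17), Query is an oracle for the full index set.

**Lemma 6.3** *Let $I$ be the disjoint union of nonempty sets $I'$ and $B$, and let $\kappa=|B|+1$. An oracle for $I'$ can be implemented with $O(r\kappa^2\ell)$ calls to an oracle for $I$, and as many computations of the kind in Lemma 6.2.*

*Proof* Let $z_{I'}$ be the input. For each $i\in I'$, keep a set $S_i$, initially $\{-R,\dots,0\}^{B\cup\{i\}}$. Repeat the following steps.

1. If some $S_i$ is empty, return $i$.
2. For each $i\in I'$, let $z^{(i)}$ be a median of $S_i$, shifted by a constant so that $z^{(i)}_i=z_i$. For $j\in B$, set $z_j=\max_iz_j^{(i)}$.
3. Call the oracle for $I$ at $z$, and stop if it succeeds. Otherwise let $j$ be its answer.
4. If $j\in I'$, put $i=j$. If $j\in B$, choose $i$ with $z_j^{(i)}=z_j$. Delete from $S_i$ every $u$ with $j\in\operatorname{top}(u-z^{(i)})$.

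By Lemma 6.1, a set $S_i$ is empty after $O(\kappa^2\ell)$ deletions. This gives the count.

For correctness, let $i\in\operatorname{top}(v_{I'}-z_{I'})$, and consider a deletion from $S_i$ caused by the answer $j$. We have $z_j^{(i)}=z_j$, and $z^{(i)}\le z$ on $B\cup\{i\}$. Hence
$$v_j-z_j^{(i)}<\max_{l\in I}(v_l-z_l)=\max_{l\in B\cup\{i\}}(v_l-z_l)\le\max_{l\in B\cup\{i\}}(v_l-z_l^{(i)}).$$
So $v_{B\cup\{i\}}$ is never deleted from $S_i$, and $i$ is never returned. □

**Algorithm 2** Partition $\{1,\dots,r\}$ into at most $\lceil\sqrt r\rceil$ sets of size at most $\lceil\sqrt r\rceil$. Starting from Query, remove these sets one at a time by Lemma 6.3. Call the resulting oracle for $\{0\}$ at $z_0=0$.

**Theorem 6.2** *Let $\mathcal K$ be a product of second-order cones, and let Assumption 3.1 hold. The deterministic Algorithm 2 finds an $\varepsilon$-solution in $n^4(r\ell)^{O(\sqrt r)}$ operations in total.*

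*Proof* An oracle for a single index has no index that it may return, so it succeeds. The recursion has depth at most $\lceil\sqrt r\rceil$ and branching $O(r^2\ell)$. All queries have entries of size $O(rR)$. Each median costs $(r\ell)^{O(\sqrt r)}$ operations by Lemma 6.2, and each run costs $n^4(r\ell)^{O(1)}$. □

### 6.3 Exact Feasibility

PosSLP is the problem of deciding whether an arithmetic circuit computes a positive integer. A polynomial-time computation on integer input with unit-cost rational arithmetic can be simulated in $\mathrm P^{\mathrm{PosSLP}}$ [29].

We also use the following consequence of quantifier elimination [30, Theorem 14.16]. Suppose a subset of $\mathbb R$ is defined by an existential formula in $N$ variables, whose polynomials have degree at most two and $\tau$-bit integer coefficients. Then each nonzero boundary point $a$ of the set satisfies
$$\big|\log_2|a|\big|\le\tau2^{O(N)}.\tag{18}$$

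**Corollary 6.1** *Let $\mathcal K$ be a product of $k$ second-order cones of total dimension $n$. Let $Ax=b$ consist of at most $n$ equations with $\tau$-bit integer coefficients. Whether these equations have a solution in $\mathcal K$ can be decided deterministically in $(n+\log\tau)^{O(\sqrt k)}$ unit-cost operations. This decision problem belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. If $\mathrm P=\mathrm{NP}$, it belongs to $\mathrm P^{\mathrm{PosSLP}}$.*

*Proof* By (18), there is a power of two $U$, depending only on $n$ and $\tau$, such that $\log_2U\le\tau2^{O(n)}$ and a feasible system has a solution with $\operatorname{tr}x\le U$. Consider
$$\theta^*=\min\{\theta:\ x\in\mathcal K,\ \|Ax-b\|_2\le\theta,\ \operatorname{tr}x\le U\}.$$
The minimum is attained, and the system is feasible exactly when $\theta^*=0$. With slack variables, this is a problem (P) with $k+2$ blocks, dimension $O(n)$ and a surjective constraint map. It is strictly feasible, so its dual optimum is attained with zero gap. The symbols below refer to this problem.

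Apply (18) to its set of objective values, and to the set of numbers $\operatorname{tr}x+\operatorname{tr}s$ over its optimal pairs. We obtain powers of two $\eta$ and $\rho$, depending only on $n$ and $\tau$, such that Assumption 3.1 holds and either $\theta^*=0$ or $\theta^*\ge\eta$. Both $\log_2\rho$ and $\log_2\eta^{-1}$ are at most $\tau2^{O(n)}$.

An $\varepsilon$-solution and the pair $(x^\varepsilon,s^\varepsilon)$ of Sect. 3 are feasible for the same data, and both have gap at most $2\varepsilon r\rho^2$. Their primal objective values thus differ by at most that amount. Comparing $\langle c_\varepsilon,x^\varepsilon\rangle$ with $\langle c,x^{\rm o}\rangle=\theta^*$ gives
$$|\langle c_\varepsilon,x\rangle-\theta^*|\le\varepsilon\big(3r\rho^2+2\sqrt r\rho\|c\|\big).$$
Choose a power of two $\varepsilon$ that makes this less than $\eta/2$, with $\ell=O(n+\log\tau)$. All these constants are formed by repeated squaring. Every $\varepsilon$-solution now decides the question: the system is feasible exactly when $\langle c_\varepsilon,x\rangle<\eta/2$. Theorems 6.2 and 6.1 give the first and last claims.

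For either answer, the certificate is an admissible $z$, which has $O(r\ell)$ bits. The verifier executes Run($z$), checks that it succeeds, and makes the comparison above. By Lemma 5.5 and Remark 5.1, this takes polynomially many rational operations, and $z=v$ succeeds. □

## 7 Conclusion

For SOCP with a known bound on a complementary optimal pair, a suitable infeasible starting point is described by $O(r\ell)$ bits. Unsuccessful runs reveal enough information to find one. This gives a number of Newton steps polynomial in $n$ and $\log\log\varepsilon^{-1}$, which feasible methods following the central path by segments cannot achieve. It also gives a deterministic subexponential bound on the total work.

The results have three limits. We have no unconditional polynomial-time rule for choosing the restarts. Our bounds count exact arithmetic operations and do not bound the bit size of the iterates. Finally, semidefinite blocks of order three or more are not covered: estimate (12) uses the fact that a block has no eigenvalue between its largest and its smallest.
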